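# A Short Correctness Proof of the Fixpoint Algorithm for Consistent Query Answering under Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira, Padmanabha, Segoufin and Sirangelo introduced a fixpoint algorithm $\mathrm{Cert}_k$ for testing whether a boolean conjunctive query holds in all repairs of a database that violates its primary keys. Their main theorem says that $\mathrm{Cert}_k$ is exact for every self-join-free query with $k$ atoms that satisfies their condition PCond. We give a short, self-contained proof, with the same hypothesis and the same $k$. It rests on two independent lemmas: an exchange argument, and a greedy construction of one repair. We also give direct proofs of the corresponding theorem for path queries satisfying their condition FactorCond, and of the converse for both classes: when the condition fails, $\mathrm{Cert}_k$ is exact for no $k$.

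## 1. Introduction

A database violates a primary key when it holds several facts of one relation with the same key value. A repair keeps one fact from each such group, and a boolean query is *certain* if it is true in every repair [ABC99]. For a fixed conjunctive query, certainty is in coNP and can be coNP-complete [FM07]. A dichotomy between polynomial time and coNP-completeness is known for self-join-free queries [KW17] and for path queries [KOW21].

Figueira, Padmanabha, Segoufin and Sirangelo [FPSS25] showed that a single algorithm, $\mathrm{Cert}_k$, covers the tractable side of both dichotomies. The algorithm has two rules, but its correctness proof for self-join-free queries is intricate. The authors judge it to be arguably as complex as the proof in [KW17]. In this paper we show that the proof can be made simple as well.

### 1.1. Contributions

We give a new proof of the following result of [FPSS25]. The conditions PCond and FactorCond are recalled in Sections 4 and 6.

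**Theorem 1.1.** *Let $q$ be a boolean conjunctive query that is self-join-free (respectively, a path query).*

1. *If $q$ satisfies* PCond *(respectively,* FactorCond*) and has $k$ atoms, then $\mathrm{Cert}_k(q)$ accepts exactly the databases for which $q$ is certain.*
2. *If $q$ does not satisfy the condition, then for every $k\ge 1$ there is a database for which $q$ is certain and which $\mathrm{Cert}_k(q)$ rejects.*

Our main contribution is the proof of item 1 for self-join-free queries (Section 4). Call a set of at most $k$ facts *free* if the algorithm never derives it. Call a partial solution *certain* if every repair containing it completes it to a solution. On a false negative the empty set is both free and certain. We enlarge it, one group of atoms at a time, using two lemmas:

- *every* repair containing a certain partial solution contains a certain extension of it;
- *some* repair containing a free partial solution offers only free extensions of it.

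So some extension has both properties. We end with a solution that is free, which is impossible. The first lemma is an exchange argument. For the second we list the facts of a repair greedily, so that each extension occupies consecutive positions and each window of that length, together with the partial solution, is free.

For path queries we read a falsifying repair directly off the free sets (Section 6.1). Both cases of item 2 follow from one pigeonhole lemma (Sections 5 and 6.2). The proof of Theorem 1.1 relies on no outside result.

### 1.2. Related work

The closest work is [FPSS25], which contains the only earlier proof of Theorem 1.1 that we know. For self-join-free queries it uses two notions of minimal repair and a bijection showing that minimality survives the replacement of a fact. It then builds an infinite sequence of facts and repairs under a five-part invariant. We keep two of its ideas: the induction along the stable sets, and the use of a derivation from the last chosen fact to find the next block. What is new is that certain partial solutions separate the use of PCond from the use of the fixpoint. Minimal repairs and the counting argument disappear, and the invariant reduces to the freeness of a sliding window.

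Our exchange lemma is a reification statement in the sense of Wijsen [Wij12]. Exchanges of this kind are used for unattacked variables in [Wij12, KW17], and related notions are the frugal repairs of [KS14] and the ∀embeddings of [AW24]. Reading the complement of a fixpoint as a strategy is the pebble-game view of Datalog [KV95]. The tractability proofs in [KW17, KW21] concern other algorithms; the latter gives a logarithmic space bound, which we do not obtain.

For path queries, [FPSS25] simulates the algorithm of [KOW21] and cites its correctness. We need only a lemma on words from [FPSS25], which we reprove. Choosing an extremal fact in each block is in the spirit of [KOW21, Lemma 9].

The lower bounds in [FPSS25] start from a pigeonhole instance for an auxiliary query with a self-join. They are transferred by reductions, through a strengthened version of the algorithm. We use the same gadgets, from [KW17] and [FPSS25], but apply the classical partial-matching strategy for the pigeonhole principle to them directly.

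## 2. Preliminaries

Every relation symbol comes with a set of positions, its *primary key*. A *database* $D$ is a finite set of facts $R(\bar a)$. We write $u\sim v$ if the facts $u,v$ have the same symbol and agree on its key. The $\sim$-classes of $D$ are its *blocks*. A subset of $D$ is *consistent* if it has at most one fact in each block, and is a *repair* if it has exactly one. Every consistent set extends to a repair. For a repair $r$, a fact $u\in r$ and a fact $u'\sim u$ of $D$, we write $r[u\to u']$ for the repair $(r\setminus\{u\})\cup\{u'\}$.

A *query* $q$ is a nonempty finite set of atoms $R(\bar x)$, whose variables are existentially quantified. For an atom $A$, the set $\mathit{vars}(A)$ consists of its variables, and $\mathit{key}(A)$ of those in key positions, which we underline. A *solution* in a set of facts is a subset of the form $\mu(q)$, where $\mu$ is a valuation of the variables. The query is *certain* for $D$ if every repair of $D$ contains a solution, and $\mathsf{certain}(q)$ is the problem of deciding this given $D$.

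A query is *self-join-free* if no relation symbol occurs twice in it. A *path query* has the form $R_1(\underline{x_0}\,x_1)\wedge\dots\wedge R_n(\underline{x_{n-1}}\,x_n)$, with distinct variables and possibly repeated symbols.

## 3. The fixpoint algorithm

Fix $q$, $D$ and $k\ge1$. A *$k$-set* is a subset of $D$ with at most $k$ elements. Let $\Delta_k(q,D)$ be the least family of $k$-sets closed under these rules:

- A $k$-set that contains a solution is in the family.
- A $k$-set $S$ is in the family if there is a block $B$ such that, for each $u\in B$, some subset of $S\cup\{u\}$ is in the family.

The algorithm $\mathrm{Cert}_k(q)$ of [FPSS25] computes this family, in polynomial time for fixed $q$ and $k$, and accepts if $\emptyset\in\Delta_k(q,D)$. By induction on the rules, a repair that includes a member of $\Delta_k(q,D)$ contains a solution. Hence the algorithm accepts only if $q$ is certain, and only false negatives have to be ruled out.

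A $k$-set is *free* if it is not in $\Delta_k(q,D)$. Our correctness proofs use three properties of free sets.

- **(F1)** No solution is free.
- **(F2)** Every subset of a free set is free.
- **(F3)** If $S$ is free and $|S|<k$, then every block contains a fact $u$ such that $S\cup\{u\}$ is free.

Property (F1) comes from the first rule, and (F3) is the second rule in contrapositive form. For (F2), if a proper subset of a $k$-set $S$ is in $\Delta_k(q,D)$, then the second rule, applied with any block, adds $S$.

## 4. Tractable self-join-free queries

Let $q$ be self-join-free. We first recall PCond from [FPSS25].

A *derivation* is a sequence $A_0A_1\dots A_s$ of atoms of $q$ such that
$$\mathit{key}(A_j)\subseteq \mathit{vars}(A_0)\cup\dots\cup\mathit{vars}(A_{j-1})\qquad\text{for } 1\le j\le s.$$
In this case $A_0$ *determines* $A_s$. Mutual determinacy is an equivalence relation, and a set of atoms is *stable* if it lies within one class.

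Let $\tau=S_1,\dots,S_n$ be an ordered partition of $q$ into stable sets. A fact or block has *level* $i$ if its relation symbol occurs in $S_i$. For a solution $\sigma$, we write $\sigma_i$ for its facts of level $i$, and $\sigma_{\le i}$ for its facts of level at most $i$.

The query satisfies $\mathrm{PCond}_\tau$ if the following holds for every $1\le i<n$, every database, every repair $r$, and all facts $u\in r$ and $u'\sim u$ of level $i+1$:

> If $u$ belongs to a solution in $r$, and $u'$ belongs to a solution $\sigma'$ in $r[u\to u']$, then some solution in $r$ includes $\sigma'_{\le i}\cup\{u\}$.

It satisfies PCond if it satisfies $\mathrm{PCond}_\tau$ for some $\tau$. The following is Theorem 4.4 of [FPSS25].

**Theorem 4.1.** *If a self-join-free query $q$ with $k$ atoms satisfies* PCond*, then $\mathrm{Cert}_k(q)$ computes $\mathsf{certain}(q)$.*

Fix $\tau$ such that $\mathrm{PCond}_\tau$ holds, and a database $D$. An *$i$-prefix* is a subset of $D$ consisting of one fact for each relation symbol of $S_1\cup\dots\cup S_i$. In particular, prefixes are consistent. A prefix $\alpha$ is *certain* if every repair $r\supseteq\alpha$ contains a solution $\sigma\supseteq\alpha$.

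**Lemma 4.2.** *Let $0\le i<n$ and let $\alpha$ be a certain $i$-prefix. For every repair $r\supseteq\alpha$ there is a certain $(i+1)$-prefix $\beta$ with $\alpha\subseteq\beta\subseteq r$.*

**Lemma 4.3.** *Let $0\le i<n$ and let $\alpha$ be a free $i$-prefix. There is a repair $r\supseteq\alpha$ such that $\alpha\cup\sigma_{i+1}$ is free for every solution $\sigma$ in $r$.*

We deduce the theorem before proving the lemmas.

*Proof of Theorem 4.1.* Suppose that $q$ is certain for $D$ and the algorithm rejects. Then the $0$-prefix $\emptyset$ is certain and free.

Let $\alpha$ be a certain and free $i$-prefix with $i<n$. Take $r$ from Lemma 4.3, and then $\beta\subseteq r$ from Lemma 4.2. Since $\beta$ is certain, $r$ contains a solution $\sigma\supseteq\beta$. Thus $\beta=\alpha\cup\sigma_{i+1}$, and $\beta$ is free as well.

By induction there is a certain and free $n$-prefix. It lies in some repair, so it is included in a solution. As both have $k$ facts, it is a solution, contradicting (F1). ∎

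*Proof of Lemma 4.2.* By a *swap* we mean the passage from a repair $s$ to $s[u\to u']$, where $u$ has level greater than $i+1$ and belongs to a solution in $s$. Swaps have the following property:

> $(\dagger)$ If an $(i+1)$-prefix $\beta$ is included in a solution after a swap, then it was included in a solution before the swap.

Indeed, let $\sigma'\supseteq\beta$ be a solution in $s[u\to u']$. If $u'\notin\sigma'$, then $\sigma'\subseteq s$. Otherwise let $j+1$ be the level of $u$, so that $j\ge i+1$. Then $\mathrm{PCond}_\tau$ gives a solution in $s$ that includes $\sigma'_{\le j}\supseteq\beta$.

Suppose that no $(i+1)$-prefix $\beta$ with $\alpha\subseteq\beta\subseteq r$ is certain. Starting from $r$, we treat these prefixes one after another.

To treat $\beta$, fix a repair $s_\beta\supseteq\beta$ in which no solution includes $\beta$. While the current repair has a solution $\sigma\supseteq\beta$, pick $u\in\sigma\setminus s_\beta$ and replace it by the fact of $s_\beta$ in its block. This is a swap, because $u\notin\beta=\sigma_{\le i+1}$. Each such swap enlarges the intersection with $s_\beta$, so the loop stops. At that point no solution includes $\beta$, and by $(\dagger)$ this stays true while the other prefixes are treated.

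The final repair agrees with $r$ on all levels up to $i+1$. It includes $\alpha$, so it contains a solution $\sigma\supseteq\alpha$. But $\sigma_{\le i+1}$ is one of the treated prefixes, a contradiction. ∎

*Proof of Lemma 4.3.* Let $m=|S_{i+1}|$, so that $|\alpha|+m\le k$. Let $P_0\supseteq\alpha$ consist of one fact from each block that is not of level $i+1$. We visit the $N$ remaining blocks in an order determined along the way, and choose facts $p_1,\dots,p_N$ from them. Put $P_t=P_0\cup\{p_1,\dots,p_t\}$.

A solution $\sigma$ in $D$ is *pending* at time $t\ge1$ if
$$p_t\in\sigma,\qquad \sigma\not\subseteq P_t,\qquad\text{and}\qquad \sigma\cup P_t\text{ is consistent}.$$
No solution is pending at time $0$.

**Claim.** *At each time $t<N$, some block disjoint from $P_t$ meets all pending solutions.*

This is trivial if no solution is pending, so let $\mu(q)$ be a pending solution. Let $A_0\in S_{i+1}$ be the atom with the symbol of $p_t$. Since $S_{i+1}$ is stable, concatenating derivations from $A_0$ gives a derivation $A_0A_1\dots A_s$ in which all atoms of $S_{i+1}$ occur. By consistency, the facts of $\mu(q)$ at other levels are in $P_0$. So there is a least $j$ with $\mu(A_j)\notin P_t$, and $j\geq 1$. Again by consistency, the block $B$ of $\mu(A_j)$ is disjoint from $P_t$.

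Let $\nu(q)$ be any pending solution. Then $\nu(A_0)=p_t=\mu(A_0)$. If $\nu$ and $\mu$ agree on $A_0,\dots,A_{l-1}$, they agree on $\mathit{key}(A_l)$, so $\nu(A_l)\sim\mu(A_l)$. For $l<j$ we have $\mu(A_l)\in P_t$, and the consistency of $\nu(q)\cup P_t$ gives $\nu(A_l)=\mu(A_l)$. By induction, $\nu(A_j)\in B$. This proves the claim.

At time $t$ we take a block given by the claim and choose $p_{t+1}$ in it. We maintain a single invariant:
$$\alpha\cup\{p_l : 1\le l\le t,\ l>t-m\}\ \text{ is free.}\tag{W}$$
It holds for $t=0$. To pass from $t$ to $t+1$, first drop $p_{t-m+1}$ if $t\ge m$. What remains has fewer than $k$ facts and is free by (F2), so (F3) supplies $p_{t+1}$.

Let $r=P_N$ and let $\sigma$ be a solution in $r$. If $p_t\in\sigma$ and $\sigma\not\subseteq P_t$, then $\sigma$ is pending at time $t$. It therefore meets the block of $p_{t+1}$, and since $\sigma\subseteq r$ it contains $p_{t+1}$. Hence the $m$ facts of $\sigma_{i+1}$ are consecutive in $p_1,\dots,p_N$, and $\alpha\cup\sigma_{i+1}$ is free by (W). ∎

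## 5. Lower bounds

In this section the parameter $k$ is unrelated to the size of the query.

**Theorem 5.1.** *Let $q$ be a self-join-free query that does not satisfy* PCond*. For every $k\ge1$, $\mathrm{Cert}_k(q)$ rejects some database for which $q$ is certain.*

### 5.1. A pigeonhole lemma

Take $k+2$ *pigeons* and $k+1$ *holes*. For each pigeon $p$ and hole $h$ we have two *opposite* labels, $[p,h]$ and $\neg[p,h]$.

**Lemma 5.2.** *Let $q$ be any query. Suppose that some facts of $D$ are given one label each, so that:*

- *(a) each block is either a single unlabelled fact, or has a set of labels of one of the forms*
$$\{[p,h]: h\text{ a hole}\},\qquad \{[p,h],\neg[p,h]\},\qquad \{\neg[p,h],\neg[p',h]\}\ \text{ with }p\ne p';$$
- *(b) each solution in $D$ contains two facts with opposite labels.*

*Then $\mathrm{Cert}_k(q)$ rejects $D$.*

*Proof.* A partial matching between pigeons and holes *justifies* $[p,h]$ if it matches $h$ with $p$. It justifies $\neg[p,h]$ if it matches $h$ with another pigeon. A set of facts is *justified* if one matching justifies all its labels. The empty set is justified, so it suffices to show that no justified set enters $\Delta_k(q,D)$.

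Let $S$ be the first one that does. By (b) it contains no solution, so it enters by the second rule, with some block $B$. A matching with at most $k$ pairs justifies $S$. If $B$ is labelled, add a pair if necessary so that the matching covers the pigeon $p$ (first form) or the hole $h$ (other forms). It then justifies a label of $B$. So in all cases $S\cup\{u\}$ is justified for some $u\in B$. A subset of $S\cup\{u\}$ entered before $S$, and this subset is justified, a contradiction. ∎

### 5.2. Queries falsifying PCond

Let $q$ be self-join-free. We use the attack graph of [KW17]. A set $X$ of variables is *closed under* an atom $C$ if $\mathit{key}(C)\subseteq X$ implies $\mathit{vars}(C)\subseteq X$. Let $A^+$ be the least superset of $\mathit{key}(A)$ closed under all atoms other than $A$, and $A^*$ the least one closed under all atoms. Then $A^+\subseteq A^*$, and $A$ determines $B$ iff $\mathit{key}(B)\subseteq A^*$.

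An atom $A$ *attacks* an atom $B\neq A$ if they are joined by a sequence of atoms in which any two consecutive ones share a variable outside $A^+$. Since $A^+$ is closed under $B$,
$$\text{if $A$ attacks $B$, then }\mathit{vars}(A)\not\subseteq A^+\text{ and }\mathit{key}(B)\not\subseteq A^+.\tag{$\ddagger$}$$

The next lemma is known: Steps 1 and 2 are facts from [KW17], and Step 3 is the argument of [FPSS25, Section 5.3]. We include a proof for completeness.

**Lemma 5.3.** *If a self-join-free query does not satisfy* PCond*, it has atoms $F,G$ that attack each other and such that $F$ does not determine $G$.*

*Proof.* We assume that any two atoms attacking each other are mutually determined, and prove PCond.

*Step 1: if $A$ attacks $B$, $B$ attacks $C$, and $B$ does not attack $A$, then $A$ attacks $C$.* Let $Y$ be the set of variables outside $B^+$ that occur in $B$ or in an atom attacked by $B$. An atom with a variable in $Y$ is $B$ or is attacked by $B$, so all its variables lie in $Y\cup B^+$. In particular $A$ has no variable in $Y$.

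We check that $A^+\setminus Y$ is closed under every atom $E\ne A$. Let $\mathit{key}(E)\subseteq A^+\setminus Y$. Then $\mathit{vars}(E)\subseteq A^+$, and $E\ne B$ by $(\ddagger)$. If $E$ had a variable in $Y$, we would get $\mathit{key}(E)\subseteq B^+$ and hence $\mathit{vars}(E)\subseteq B^+$, which is absurd. By minimality, $A^+$ is therefore disjoint from $Y$. The sequence witnessing the attack from $B$ to $C$ uses variables of $Y$, so it prolongs the attack from $A$ to $B$. Finally $C\neq A$, as $B$ does not attack $A$.

*Step 2: every cycle of attacks is stable.* Otherwise take a shortest cycle that meets two classes of mutual determinacy. By assumption it has at least three atoms. At least two of its edges change class, say $A\to B$ and $A'\to B'$ with $B\ne B'$. By assumption $B$ does not attack $A$, so Step 1 lets us bypass $B$. By minimality, all atoms of the cycle other than $B$ lie in one class. The same holds for $B'$. As there is a third atom, the whole cycle lies in one class, a contradiction.

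*Step 3.* By Step 2, the strongly connected components of the attack graph are stable. List them as $\tau=S_1,\dots,S_n$ so that no attack goes to an earlier component. Let $A\in S_{i+1}$, and let $\mu(q)\subseteq r$ and $\mu'(q)\subseteq r[u\to u']$ with $\mu(A)=u\sim u'=\mu'(A)$.

For each $C\ne A$, both $\mu(C)$ and $\mu'(C)$ lie in the repair $r$. So the set of variables on which $\mu$ and $\mu'$ agree is closed under $C$. It includes $\mathit{key}(A)$, hence $A^+$.

Let $Q$ consist of $A$ and the atoms it attacks. A variable occurring both in $Q$ and outside $Q$ lies in $A^+$. Thus one valuation $\nu$ agrees with $\mu$ on $Q$ and with $\mu'$ on the other atoms. Then $\nu(q)\subseteq r$. Since $Q$ avoids $S_1,\dots,S_i$, this solution includes $\mu'(q)_{\le i}\cup\{u\}$, as required. ∎

### 5.3. The counterexample database

*Proof of Theorem 5.1.* Take $F,G$ from Lemma 5.3. We use the valuations of the hardness proof in [KW17]. Consider the triples $(p,h,e)$, where $h$ is a hole, $e$ is a set of two pigeons, and $p\in e$. For a variable $x$, the value $\theta_{p,h,e}(x)$ is the triple $(p,h,e)$ in which

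- $p$ is replaced by a blank if $x\in G^+$,
- $h$ is replaced by a blank if $x\in F^+$,
- $e$ is replaced by a blank if $x\in F^*$.

We say that $x$ *shows* the remaining coordinates. Let $D$ be the union of all the sets $\theta_{p,h,e}(q)$.

The sets $G^+,F^+,F^*$ are closed under every atom $C\notin\{F,G\}$. So a coordinate shown by a variable of $C$ is also shown by a variable of $\mathit{key}(C)$, and the blocks of $C$ are singletons. For $F$ and $G$, the definitions, $(\ddagger)$ and $\mathit{key}(G)\not\subseteq F^*$ give:

| atom | shown by the key variables | shown by all variables |
|---|---|---|
| $F$ | $p$ | $p,h$ |
| $G$ | $h,e$ | $p,h,e$ |

Label $\theta_{p,h,e}(F)$ with $[p,h]$ and $\theta_{p,h,e}(G)$ with $\neg[p,h]$. By the table, this is well defined and satisfies (a).

To check (b), let $\mu(q)\subseteq D$. Since $q$ is self-join-free, each atom $C$ has a triple $t_C$ with $\mu(C)=\theta_{t_C}(C)$. Two atoms sharing a variable outside $F^+$ have triples with the same hole. As $F$ attacks $G$, the triples $t_F$ and $t_G$ have the same hole. Likewise, as $G$ attacks $F$, they have the same pigeon. So $\mu(F)$ and $\mu(G)$ have opposite labels, and $\mathrm{Cert}_k(q)$ rejects $D$ by Lemma 5.2.

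Finally, the $F$-facts of a repair assign a hole to every pigeon, so some two pigeons, forming a set $e$, get the same hole $h$. The repair contains $\theta_{p,h,e}(G)$ for some $p\in e$. It also contains $\theta_{p,h,e}(F)$ and all singleton blocks, hence the solution $\theta_{p,h,e}(q)$. Thus $q$ is certain for $D$. ∎

## 6. Path queries

We identify a path query with the word $q=R_1\dots R_n$ and put $s_j=R_1\dots R_j$. We view a fact $R(\underline a\,b)$ as an $R$-edge from $a$ to $b$. Solutions are then the edge sets of walks that spell $q$.

Consider the automaton with states $0,\dots,n$, initial state $0$ and final state $n$. It moves from $j$ to $j+1$ reading $R_{j+1}$, and has an $\varepsilon$-move from $\ell$ to $j$ whenever $1\le j<\ell$ and $R_j=R_\ell$. The query satisfies FactorCond if $q$ is a factor of every accepted word.

In the next lemma, (1)⇔(2) is due to [KOW21, Lemma 5], and the argument for (2)⇒(3) is that of [FPSS25, Section 6.1].

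**Lemma 6.1.** *For a path query $q=R_1\dots R_n$, the following are equivalent.*

1. *$q$ satisfies* FactorCond*.*
2. *Whenever $q=uTvTw$ for a symbol $T$ and words $u,v,w$, it is a factor of $uTvTvTw$.*
3. *Whenever $1\le j\le\ell<n$ and $R_j=R_\ell$, the word $s_\ell R_{j+1}$ ends with $s_{\ell'}$ for some $\ell'>j$.*

*Proof.* (1)⇒(2). The automaton accepts $uTvTvTw$.

(2)⇒(3). If $R_{j+1}=R_{\ell+1}$, take $\ell'=\ell+1$. Otherwise $d=\ell-j>0$. Let $z=s_\ell R_{j+1}\dots R_n$, whose letters satisfy $z_x=z_{x+d}$ for $j<x\le\ell$. By (2) there is $t$ with $0\le t\le d$ and $z_{t+x}=R_x$ for $1\le x\le n$. If $t<d$, then $R_{j+1}=z_{t+j+1}=z_{t+\ell+1}=R_{\ell+1}$, which we excluded. So $t=d$. Then $s_j$ is a suffix of $s_\ell$, and we take $\ell'=j+1$.

(3)⇒(1). Follow a run as long as $q$ has not occurred as a factor. In each state $j\ge1$, the word read so far ends with some $s_\ell$ such that $\ell\ge j$ and $R_\ell=R_j$. This holds after the first letter, is preserved by $\varepsilon$-moves, and is preserved by the other moves thanks to (3). Hence $q$ has occurred by the time the run reaches state $n$. ∎

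### 6.1. Tractable path queries

**Theorem 6.2.** *If a path query $q$ of length $n$ satisfies* FactorCond*, then $\mathrm{Cert}_n(q)$ computes $\mathsf{certain}(q)$.*

*Proof.* Let $k=n$ and suppose that $\emptyset$ is free. We construct a repair $r$ without solutions. A *free walk* of length $\ell\geq 1$ is a walk in $D$ that spells $s_\ell$ and whose set of facts is free. By (F1), free walks have length less than $n$.

For each block $B$, choose a longest free walk whose last fact is in $B$. Let $\ell(B)$ be its length, and put its last fact in $r$. If there is no such walk, set $\ell(B)=0$ and put any fact of $B$ in $r$.

Suppose that a walk $f_1\dots f_n$ in $r$ spells $q$, and let $B_j$ be the block of $f_j$. We show by induction that $\ell(B_j)\ge j$, which is a contradiction for $j=n$. The case $j=1$ is (F3) applied to $\emptyset$.

Let $j<n$ and $\ell=\ell(B_j)\ge j$. The walk $\pi$ chosen for $B_j$ ends with $f_j$, so $R_\ell=R_j$. Since $\ell<n$, (F3) gives $g\in B_{j+1}$ such that the facts of $\pi g$ form a free set. As $g\sim f_{j+1}$, the sequence $\pi g$ is a walk spelling $s_\ell R_{j+1}$. By Lemma 6.1(3) and (F2), one of its suffixes is a free walk of length greater than $j$. So $\ell(B_{j+1})\ge j+1$. ∎

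### 6.2. Lower bound for path queries

**Theorem 6.3.** *Let $q$ be a path query that does not satisfy* FactorCond*. For every $k\ge1$, $\mathrm{Cert}_k(q)$ rejects some database for which $q$ is certain.*

*Proof.* By Lemma 6.1 we can write $q=uTvTw$ so that $q$ is not a factor of $uTvTvTw$. The word $u$ is nonempty, since otherwise $q$ would be a suffix of that word.

We use the gadget of [FPSS25, Section 6.2]. With $p,h,e$ as in Section 5.3, take nodes $a_p$, $b_{h,e}$ and $c_{p,h}$. The database $D$ consists of the following paths, all with fresh inner nodes. Only the first fact of each path is labelled.

| from | to | spelling | label |
|---|---|---|---|
| $a_p$ | $c_{p,h}$ | $uTv$ | $[p,h]$ |
| $b_{h,e}$ | $c_{p,h}$, for $p\in e$ | $u$ | $\neg[p,h]$ |
| $c_{p,h}$ | a fresh node | $Tw$ | $\neg[p,h]$ |
| $c_{p,h}$ | a fresh node | $TvTw$ | $[p,h]$ |

The blocks at $a_p$, $c_{p,h}$ and $b_{h,e}$ have the three forms in (a), and all other blocks are unlabelled singletons.

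The graph is acyclic, and its maximal paths spell $uTv\cdot Tw$, $u\cdot TvTw$, $uTv\cdot TvTw$ or $u\cdot Tw$. The third word does not contain $q$, and the fourth is too short. So a solution is a whole path of one of the first two kinds, and it carries opposite labels. By Lemma 5.2, $\mathrm{Cert}_k(q)$ rejects $D$.

A repair keeps one outgoing path at each named node. By the pigeonhole principle there are a hole $h$ and a pair $e$ such that, for both $p\in e$, the path kept at $a_p$ leads to $c_{p,h}$. The path kept at $b_{h,e}$ leads to one of these two nodes. That node is reached both by $uTv$ and by $u$, so either of its outgoing paths completes a solution. Thus $q$ is certain for $D$. ∎

## 7. Conclusion

Theorems 4.1, 5.1, 6.2 and 6.3 together prove Theorem 1.1.

The link with the dichotomies comes, as in [FPSS25], from two published hardness results. For self-join-free $q$, the problem $\mathsf{certain}(q)$ is coNP-complete if some cycle of attacks has an edge $F\to G$ such that $F$ does not determine $G$ [KW17, Theorem 3.2]. For a path query, it is coNP-complete if condition (2) of Lemma 6.1 fails [KOW21, Theorem 3]. By Lemmas 5.3 and 6.1, these cover all the queries in item 2 of Theorem 1.1. Hence, unless $\mathrm{P}=\mathrm{NP}$, the algorithm solves every polynomial time case in both classes.

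We have not revisited the other results of [FPSS25], on bipartite matching and on first-order definability. It would be interesting to know whether the separation into Lemmas 4.2 and 4.3 also helps for other queries with self-joins, such as the two-atom queries for which [PSS24] uses $\mathrm{Cert}_k$.
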